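# Step Size Restrictions for the Kaczmarz Scheme of Continuous Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pareigis proposed a Kaczmarz update for learning the Q-function of a continuous control problem on a simplicial grid, and suggested that evenly distributed sample points keep it stable. We study this for independent uniform samples and one control, with time step $h$ and grid size $k$. For a sufficiently large discount rate, the scheme is stable and convergent on every quasi-uniform grid if $h\le ck^2$. On the regular grid of a cube, a restriction of this order is necessary as $h\to0$ for *every* nonzero vector field. For a constant drift on the torus, the iterates diverge almost surely when $k^2\ll h\ll k$. If the update is damped below an explicit critical factor ($2/\pi$ in dimension one, about $0.74$ in dimension two), then $h\le ck^{4/3}$ suffices. In dimension two and higher this exponent is sharp, even for decreasing learning rates.

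**AMS Subject Classification:** 49L20, 65M12, 65N30, 68T05

**Keywords:** reinforcement learning, Kaczmarz algorithm, sampled data, finite elements, stability

**Running Head:** Step Size Restrictions for the Kaczmarz Scheme

## 1 Introduction

A learning agent observes a continuous system at arbitrary points, but stores its value function at the vertices of a grid. Pareigis [7] gives two ways of passing an observation on to the vertices. His Kronecker algorithm overwrites the nearest vertex and has an error bound of order $k+k/h$. His Kaczmarz algorithm makes the smallest change of the vertex values that fits the observation. It did better in his experiments, and he uses it with the coupling $h\sim k$ suggested by [7, Theorem 3].

No stability theorem is given for the Kaczmarz algorithm. Lemma 4.2 of [7] shows that badly placed samples can produce arbitrarily large iterates. The discussion there suggests that evenly distributed samples avoid the problem, except perhaps near singular points of the system. We ask: *if the samples are uniformly distributed, for which $h$ and $k$ is the algorithm stable?*

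For one control the algorithm is the temporal difference method TD(0) with the step divided by the squared length of the feature vector, a normalization also used by Bradtke [1]. Without this division, TD(0) is stable when the samples follow an invariant measure. This goes back to Tsitsiklis and Van Roy [9], and Kobeissi and Berthier [4] give the sharp range of constant learning rates for independent samples. It is also known that the Kaczmarz normalization reweights the samples [6], and that a reweighting can make TD(0) diverge [9]. The closest work in numerical analysis is by Morton, Priestley and Süli [5], who showed by Fourier analysis that quadrature can destabilize the Lagrange–Galerkin method.

These results do not decide our question. The Kaczmarz weight oscillates on the scale of the grid, and its effect cancels to first order in $h/k$. Stability is decided by terms of second and third order. They lead to a critical value $\omega_*<1$ for the damping factor $\omega$, and to the following conditions, which we have not found in the literature.

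| damping factor | stable for | exponent sharp by |
|---|---|---|
| $\omega_*<\omega\le1$, including the original scheme | $h\le ck^2$ | Theorems 2 and 3 |
| $0<\omega<\omega_*$ | $h\le ck^{4/3}$ | Theorem 4, in dimension $\ge2$ |

Section 2 fixes the setting, and Section 3 expands the weighted forms on an arbitrary grid. Section 4 contains the main results. In Section 5 we apply them to the oscillator of [7]. Frozen coefficients, exponential weights and the $TT^*$ argument, which appear in the proofs, are standard tools.

We consider one control throughout. The negative results therefore show that the algorithm fails before any minimization over controls takes place. The positive result does not cover that minimization.

## 2 Formulation of the learning problem

Let $G$ be a convex polytope in $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The vector field $f$ and the cost $g$ are Lipschitz, and $L_f$ is the Lipschitz constant of $f$. We assume that the flow $\varphi_t$ of $f$ maps $G$ into itself for $t\ge0$. For a discount rate $\rho>0$ put $\gamma=e^{-\rho h}$ and

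$$r(y)=\int_0^he^{-\rho t}g(\varphi_ty)\,dt,\qquad V(y)=\int_0^\infty e^{-\rho t}g(\varphi_ty)\,dt .$$

Then $V=r+\gamma V\circ\varphi_h$, so $V$ is the function $Q_h$ of [7]. It is Lipschitz if $\rho>L_f$ [7, Lemma 2.5].

A *grid of size* $k\le1$ is a conforming triangulation whose simplices have diameter at most $k/\alpha$ and contain a ball of radius $\alpha k$. Here $\alpha>0$ is fixed. For $1/k\in\mathbb N$, the *regular grid* of $[0,1]^n$ or $\mathbb T^n$ is cut out by the hyperplanes $y_i\in k\mathbb Z$ and $y_i-y_l\in k\mathbb Z$.

Let $N$ be the number of vertices and $\Lambda(y)=(\lambda_j(y))_j$ the vector of barycentric coordinates. We identify $q\in\mathbb R^N$ with the function $\Lambda(y)^Tq$, and write $|q|$ for its Euclidean norm. The *Kaczmarz weight* is

$$w(y)=|\Lambda(y)|^{-2}\in[1,n+1].$$

Let $y_0,y_1,\dots$ be independent and uniform in $G$, and let $0<\omega\le1$. The algorithm is

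$$q^{\nu+1}=q^\nu+\omega\,w(y_\nu)\big[r(y_\nu)+\gamma q^\nu(\varphi_hy_\nu)-q^\nu(y_\nu)\big]\Lambda(y_\nu).\tag{1}$$

For $\omega=1$ this is [7, (18)]. We have $q^\nu=\Phi_\nu q^0+c_\nu$ with random matrices $\Phi_\nu$ that do not depend on the cost. Stability is measured by

$$K(h,k)=\sup_{\nu\ge0}\ \sup_{|v|=1}\mathbb E|\Phi_\nu v|^2\in[1,\infty].$$

**Lemma 2.1** *For Lebesgue-almost every $q^0$, the following holds almost surely. We have $|q^\nu|\ge\nu^{-2}\|\Phi_\nu\|$ for all large $\nu$, and $(q^\nu)$ is unbounded if $(\Phi_\nu)$ is.*

**Proof.** Fix the samples. If $\Phi_\nu\ne0$, the set of $q^0$ with $|q^\nu|\le t\|\Phi_\nu\|$ lies in a slab of width $2t$. This gives the second claim for almost every $q^0$. The first follows from the Borel–Cantelli lemma on bounded sets of initial values. Now apply Fubini's theorem. □

**Scaling.** In the rest of this section, in Section 3 and in all proofs, length is measured in units of $k$ and time in units of $h$. The vector field becomes

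$$s(x)=\tfrac hk f(kx),$$

with Lipschitz constant $\varepsilon=hL_f$. We keep the names $G$ and $\varphi_t$, and put $\varphi=\varphi_1$. The $L^2$-norm $\|q\|$ is now equivalent to $|q|$, and $\|\nabla q\|\le C\|q\|$. We write

$$Dq=s\cdot\nabla q,\qquad \delta^0_q=q\circ\varphi-q,\qquad\delta_q=\gamma\,q\circ\varphi-q,$$

and define matrices $A,B,P$ by

$$\langle Aq,v\rangle=\int wv\,\delta_q,\qquad\langle Bq,v\rangle=\int v\,Dq,\qquad\langle Pq,v\rangle=\int Dv\,Dq .$$

Let $q\mapsto q'$ be one step of (1) with $r=0$. Its mean is the matrix $\bar T=I+\omega A/|G|$. For a symmetric matrix $Y$, expanding the square gives

$$\mathbb E\langle q',Yq'\rangle-\langle q,Yq\rangle=\frac{\omega}{|G|}\,\mathcal E_Y(q),\qquad \mathcal E_Y(q)=2\langle Aq,Yq\rangle+\omega\int w^2\langle\Lambda,Y\Lambda\rangle\,\delta_q^2 .\tag{2}$$

In particular,

$$\mathcal E_I(q)=\int w\,(2q\delta_q+\omega\delta_q^2)\le\int w\,\big(\gamma^2(q\circ\varphi)^2-q^2\big).\tag{3}$$

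If the factor $w$ is deleted from (1), the upper bound in (3) holds with weight $1$. The Jacobian of $\varphi$ is at least $e^{-n\varepsilon}$, so that scheme has $K=1$ for all $h$ and $k$ whenever $2\rho\ge nL_f$. This is the classical argument, cf. [9]. Thus the instabilities below are caused by the weight.

## 3 The Kaczmarz weight on the grid

Let $\bar w_d$ be the mean of $1/\sum_{i=0}^d\lambda_i^2$ over a $d$-dimensional simplex. We define

$$\omega_*=\bar w_{n-1}/\bar w_n .$$

Direct integration gives

$$\bar w_0=1,\qquad\bar w_1=\frac\pi2,\qquad\bar w_2=2\sqrt3\int_0^{\pi/3}\log\Big(1+\frac1{2\cos^2t}\Big)dt\approx2.12 .$$

Hence $\omega_*=2/\pi$ for $n=1$ and $\omega_*\approx0.74$ for $n=2$.

**Lemma 3.1** *We have $\omega_*<1$ in every dimension. If $T$ is a $d$-dimensional simplex or face of the grid and $v$ is affine on $T$, then $\int_Twv=\bar w_d\int_Tv$.*

**Proof.** Uniform barycentric coordinates in dimension $d$ are distributed as the spacings of $d$ uniform points in $[0,1]$. One more point splits a spacing and strictly lowers the sum of squares. So $\bar w_{d+1}>\bar w_d$. The second claim holds because, by symmetry, $\int_Tw\lambda_i$ is the same for all vertices $i$ of $T$. □

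Thus the weight acts like one constant inside the simplices and like a smaller constant on their faces. The next lemma shows where each of them enters.

**Lemma 3.2** *Let $|s|\le\sigma$, with $\sigma$ and $\varepsilon$ small. On $\partial G$ let $\beta=-s\cdot\mathbf n\ge0$, where $\mathbf n$ is the outer normal. For all grid functions $v,q$,*

$$\int wv\,\delta_q^0=\bar w_n\int v\,Dq-\frac{\bar w_{n-1}}2\Big(\int Dv\,Dq+\int_{\partial G}\beta v\,Dq\Big)+O\big(\|v\|(\sigma^2\|Dq\|+\varepsilon\|q\|)\big),\tag{4}$$

$$\int w\,(\delta^0_q)^2=(\bar w_n+O(\sigma))\|Dq\|^2+O(\varepsilon\|q\|^2).\tag{5}$$

*The constants depend only on $n$ and $\alpha$.*

**Proof.** Let $s_S$ be the value of $s$ at the barycenter of the simplex $S$. Let $u$ be the piecewise constant function with values $u_S=s_S\cdot\nabla q|_S$. Then $\|u-Dq\|\le C\varepsilon\|q\|$ and $\|u\|\le C\sigma\|q\|$. The flow is bi-Lipschitz, so

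$$\delta^0_q=\int_0^1u\circ\varphi_t\,dt+O(\varepsilon\|q\|)\quad\text{in }L^2.\tag{6}$$

The integral equals $u$ outside a layer of width $\sigma$ around the faces. Inside the layer it is bounded by the neighboring values of $|u|$. This proves (5).

For (4), extend $F=wv$ by zero outside $G$. Let $v_S$ be the maximum of $|v|$ over the simplices meeting $S$. We have

$$\int F\,(u\circ\varphi_t)=\sum_Su_S\int_{\varphi_t^{-1}S}F .$$

Near $S$ we have $|\varphi_tx-x-ts_S|\le C\varepsilon$. So $\varphi_t^{-1}S$ may be replaced by $S-ts_S$, with error $O(\varepsilon v_S)$. Moreover,

$$\int_{S-ts_S}F=\int_SF-\int_0^t\!\int_{\partial S}F(x-\tau s_S)\,s_S\cdot\mathbf n\;dx\,d\tau ,$$

where $\mathbf n$ is now the outer normal of $S$.

On an interior face, $F(x-\tau s_S)=F(x)+O(\sigma v_S)$, except possibly on a strip of area $O(\sigma)$ along its rim. On a boundary face there are two cases. If $s_S\cdot\mathbf n<0$, then $x-\tau s_S\notin G$ and the face contributes nothing. Otherwise $0\le s_S\cdot\mathbf n\le C\varepsilon$. Lemma 3.1 therefore gives

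$$\int_{\varphi_t^{-1}S}F=\bar w_n\int_Sv-t\,\bar w_{n-1}\int_{\partial S\setminus\partial G}v\,s_S\cdot\mathbf n+O((\sigma^2+\varepsilon)v_S).$$

By the divergence theorem, the last integral equals $\int_Ss_S\cdot\nabla v-\int_{\partial S\cap\partial G}v\,s_S\cdot\mathbf n$. Multiply by $u_S$, sum over $S$ and integrate over $t$. The Cauchy–Schwarz inequality bounds the total error by $C(\sigma^2+\varepsilon)\|v\|\|u\|$. Finally, use (6) and replace $u$ by $Dq$ and $s_S$ by $s$. This costs $O(\varepsilon\|v\|\|q\|)$. □

The proof is local, so the bound $|s|\le\sigma$ is needed only near the supports of $v$ and $q$.

From now on, constants may also depend on $f$, $\rho$ and $\omega$, but never on $h$ or $k$. On the torus, or for functions supported away from $\partial G$, the lemma yields

$$A=\bar w_nB-\tfrac12\bar w_{n-1}P+O(\sigma^3+h),\qquad\int w\delta_q^2=\bar w_n\langle Pq,q\rangle+O(\sigma^3+h)|q|^2 .\tag{7}$$

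Integration by parts gives $B+B^T=O(h)$ on such functions. In $\mathcal E_I(q)$, the mean step therefore removes $\bar w_{n-1}\|Dq\|^2$, while the sampling noise adds $\omega\bar w_n\|Dq\|^2$. This explains the value $\omega_*$.

The form $P$ only sees derivatives along the flow, so we need a lower bound for it. On the regular grid the scaled vertices are integer points. Let $e_l$ be the $l$-th unit vector and $\mathbf 1=(1,\dots,1)$, and define

$$(\Delta_lv)(j)=v(j+\mathbf 1)-v(j+\mathbf 1-e_l)-v(j)+v(j-e_l).$$

Its Fourier symbol $\hat\Delta_l(\vartheta)=(e^{i\vartheta\cdot\mathbf 1}-1)(1-e^{-i\vartheta_l})$ has modulus at most $4$ and vanishes only on a null set.

**Lemma 3.3** *Consider the regular grid.*

(a) *Let $v$ be supported away from $\partial G$, and let $|s_l|\ge\sigma/(4\sqrt n)$ near its support. Then $\sigma^2|\Delta_lv|^2\le C\langle Pv,v\rangle+Ch^2|v|^2$.*

(b) *If $Y$ is a convolution with real symbol $\hat Y\le1$, then $w\langle\Lambda,Y\Lambda\rangle\ge1-(n+1)\operatorname{mean}(1-\hat Y)$ everywhere.*

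**Proof.** (a) The edges $[j-e_l,j]$ and $[j+\mathbf 1-e_l,j+\mathbf 1]$ belong to two simplices with a common face in the hyperplane $x_l=j_l$. The gradients of $v$ on these simplices differ by $(\Delta_lv)(j)\,e_l$. Take the scalar product with $s(j)$, square, and sum over $j$.

(b) The Fourier transform of $\Lambda(x)$ has modulus at most $1$. Use Parseval's identity and $w\le n+1$. □

## 4 Stability of the algorithm

### 4.1 Sufficient conditions

Let $I_kV$ be the nodal interpolant of $V$.

**Theorem 1** *There is $C_0=C_0(n,\alpha)>1$ such that, if $\rho\ge C_0L_f$, there are $c,C>0$ with the following property. On any grid of size $k$, suppose that*

(i) $h\le ck^2$, *or*

(ii) $\omega<\omega_*$ *and* $h\le ck^{4/3}$.

*Then $K(h,k)=1$, and for every $q^0$ we have, in the original variables,*

$$\limsup_{\nu\to\infty}\mathbb E\|q^\nu-V\|_{L^2(G)}^2\le C\|V-I_kV\|^2_{H^1(G)} .$$

*The right side tends to $0$ as $k\to0$. It is $O(k^2)$ if $V\in C^{1,1}$.*

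**Proof.** Put $b=1-\gamma$ and $\sigma=\max|s|$. For small $c$ the numbers $b,\sigma,\varepsilon$ are small, and $b\ge\rho h/2$. Since $\delta_q=\gamma\delta_q^0-bq$, $\|\delta^0_q\|\le C\sigma\|q\|$ and $w\ge1$,

$$\mathcal E_I(q)\le2\int wq\,\delta_q^0+\omega\int w(\delta^0_q)^2-\big(2b-Cb(\sigma+b)\big)\|q\|^2 .$$

We insert (4) and (5), and use $2\int q\,Dq=-\int_{\partial G}\beta q^2+O(\varepsilon\|q\|^2)$. The boundary terms add up to

$$-\int_{\partial G}\beta\,(\bar w_nq^2+\bar w_{n-1}q\,Dq)\le C\int_{\partial G}\beta\,(Dq)^2\le C\sigma\big(\|Dq\|^2+\varepsilon^2\|q\|^2\big).$$

Hence, with $C=C(n,\alpha)$,

$$\mathcal E_I(q)\le\big(\bar w_n(\omega-\omega_*)+C\sigma\big)\|Dq\|^2+C\sigma^2\|q\|\|Dq\|-\big(2b-C\varepsilon-Cb(\sigma+b)\big)\|q\|^2 .$$

For large $C_0$ and small $c$, the last bracket is at least $3b/2$. The first two terms are always at most $C\sigma^2\|q\|^2$. If $\omega<\omega_*$ and $\sigma$ is small, Young's inequality bounds them by $C\sigma^4\|q\|^2$. Now $\sigma^2/h\le Ch/k^2$ and $\sigma^4/h\le Ch^3/k^4$. In both cases we get $\mathcal E_I(q)\le-b\|q\|^2$ for small $c$. So $K=1$ by (2).

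Next let $e=q-I_kV$. The bracket in (1) equals $\delta_e+\zeta$, where

$$\zeta=\gamma(I_kV-V)\circ\varphi-(I_kV-V).$$

The expected change of $|e|^2$ in one step is $\omega/|G|$ times a quantity bounded above by

$$\mathcal E_I(e)+C\|e\|\|\zeta\|+C\|\zeta\|^2\le-\tfrac b2\|e\|^2+Cb^{-1}\|\zeta\|^2 .$$

Thus $\limsup\mathbb E\|e^\nu\|^2\le Cb^{-2}\|\zeta\|^2$. In the original variables, integration along the flow gives $\|\zeta\|_{L^2}\le Ch\|V-I_kV\|_{H^1}$. This proves the estimate.

Since $V$ is Lipschitz, $\nabla I_kV$ is bounded and converges to $\nabla V$ almost everywhere. The rate for $V\in C^{1,1}$ is the usual interpolation estimate. □

### 4.2 Damping factors above the critical value

The restriction (i) is needed for every nontrivial system and every discount rate.

**Theorem 2** *Let $G=[0,1]^n$ with the regular grid. Let $f\not\equiv0$, $\rho>0$ and $\omega>\omega_*$. There is $c>0$ such that for all $h$ and $k$*

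$$K(h,k)\ge c\,\exp\big(c\min\{h/k^2,\,1/h\}\big).$$

*In particular, $K$ stays bounded as $h\to0$ only if $h=O(k^2)$.*

**Proof.** Put $\Theta=\min\{h/k^2,1/h\}$ and $\sigma=\eta\min\{h/k,1\}$, where the small constant $\eta$ is chosen below. Then $\sigma^2=\eta^2\Theta h$. Since $K\ge1$, we may assume that $\Theta$ is large in terms of $\eta$. We may also assume $K<\infty$. Until $\eta$ is fixed, all constants are independent of it.

*Step 1: a ball on which the motion is slow.* By Brouwer's theorem each $\varphi_t$ has a fixed point. Letting $t\to0$, we see that $f$ has a zero. In particular $L_f>0$.

In the original variables, put $\tau=\sigma k/h\le\eta$ and $R=\tau/(4\sqrt nL_f)$. The cube $[R,1-R]^n$ contains a point with $|f|\le\tau/4$. For small $\eta$ it also contains a point with $|f|\ge\tau/2$, and hence one with $|f|=\tau/2$. Take the ball of radius $R$ about this last point. After scaling it has center $x_0$ and radius $\ell=\sigma/(4\sqrt nL_fh)$, which is large. For some $l$, we have on this ball

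$$|s|\le\sigma,\qquad|s_l|\ge\sigma/(4\sqrt n).$$

*Step 2: an indefinite form that grows.* On $\mathbb Z^n$ define the finite difference operators

$$Z=(I-\Delta_l^T\Delta_l/16)^m,\qquad Y=I-2Z^2 .$$

Then $-I\le Y\le I$, and Bernoulli's inequality gives $Y+I\le\frac m4\Delta_l^T\Delta_l$. The mean of $\hat Z^2$ tends to $0$ as $m\to\infty$. By Lemma 3.3(b) we can therefore fix $m$ and $c_0>0$ with

$$\omega\,w\langle\Lambda,Y\Lambda\rangle\ge\omega_*+c_0.\tag{8}$$

Let $v$ be supported in $|x-x_0|\le\ell/2$. The matrices $B$ and $P$ have bounded stencils, and their entries in the ball change by $O(h)$ under a unit lattice shift. So their commutators with $Y$ and $Z$ are $O(h)$ there. Together with $B+B^T=O(h)$ and $P\ge0$, this gives

$$\langle Bv,Yv\rangle=O(h)|v|^2,$$

$$\langle Pv,Yv\rangle=\langle Pv,v\rangle-2\langle PZv,Zv\rangle+O(h)|v|^2\le\langle Pv,v\rangle+Ch|v|^2 .$$

From (2), (7) and (8) we obtain $\mathcal E_Y(v)\ge c_0\bar w_n\langle Pv,v\rangle-C(\sigma^3+h)|v|^2$. Lemma 3.3(a) then yields $c_1>0$ with

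$$\mathcal E_Y(v)\ge c_1\sigma^2\big(\langle v,Yv\rangle+|v|^2\big)-C(\sigma^3+h)|v|^2 .\tag{9}$$

*Step 3: localization.* Put $\theta=e^{-\eta\sigma\ell/2}$ and $\chi_j=(e^{-\eta\sigma|j-x_0|}-\theta)_+$. Vertices $i,j$ at bounded distance satisfy $|\chi_i-\chi_j|\le C\eta\sigma(\chi_j+\theta)$.

Run (1) with $r=0$, and let $v_j=\chi_jq_j$. A sample at $x$ changes $v$ by $\omega w(x)U(x)$, where $U_i=\chi_i\lambda_i\delta_q$. We have

$$U_i(x)-\lambda_i(x)\delta_v(x)=\lambda_i(x)\sum_j\big(\gamma\lambda_j(\varphi x)-\lambda_j(x)\big)(\chi_i-\chi_j)\,q_j .$$

This vanishes unless $x$ is near the support of $\chi$. There the first bracket is $O(\sigma)$, since $h\le\sigma$. Thus

$$\|U-\Lambda\delta_v\|\le C\eta\sigma^2(|v|+\theta|q|).$$

The expected change of $\langle v,Yv\rangle$ is therefore

$$\frac\omega{|G|}\Big(\mathcal E_Y(v)+O(\eta\sigma^2)\big(|v|^2+\theta^2|q|^2\big)\Big).$$

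Recall that $\sigma^3\le\eta\sigma^2$ and $h=\sigma^2/(\eta^2\Theta)$. Fix $\eta$ small and then take $\Theta$ large. The term $c_1\sigma^2|v|^2$ in (9) now absorbs all errors proportional to $|v|^2$. For $|q^0|=1$, the numbers $H_\nu=\mathbb E\langle v^\nu,Yv^\nu\rangle$ satisfy

$$H_{\nu+1}-H_\nu\ge\frac{\omega c_1\sigma^2}{|G|}\,(H_\nu-\theta^2K).$$

Since $H_\nu\le K$ for all $\nu$, this forces $H_0\le\theta^2K$. Let $q^0$ be the unit vector at the vertex nearest to $x_0$. Then $H_0\ge c$, by (8) evaluated at that vertex. Hence $K\ge c\,e^{\eta\sigma\ell}$, and $\eta\sigma\ell=\eta^3\Theta/(4\sqrt nL_f)$. □

A large second moment could be due to rare events. For a constant drift we show that typical runs diverge as well. In this case the uniform distribution is invariant under the flow.

**Theorem 3** *Let $G=\mathbb T^n$ with the regular grid. Let $f\ne0$ be constant, $\rho>0$ and $\omega>\omega_*$. There are $C_1,c>0$ such that for $C_1k^2\le h\le k/C_1$, for every cost and almost every $q^0$,*

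$$\liminf_{\nu\to\infty}\frac N\nu\log|q^\nu|\ge c\,(h/k)^2\qquad\text{almost surely.}$$

**Proof.** By Lemma 2.1 it suffices to treat $r=0$ and one $q^0\ne0$. Here $|G|=N$, and we put $\sigma=|s|$. Taking $C_1$ large makes $\sigma$, $k$ and $h/\sigma^2$ as small as we wish.

*Step 1: a positive form that grows.* All our matrices are now convolutions. Let $a(\vartheta)$ be the symbol of $A$, and let $p(\vartheta)$ be the symbol of the form $\int w\delta_q^2$. We have $p>0$, because $\delta_q=0$ implies $\|q\|_\infty=\gamma\|q\|_\infty$. By (7) and Lemma 3.3(a), for a suitable $l$,

$$2\operatorname{Re}a=-\omega_*p+O(\sigma^3+h),\qquad c\sigma^2|\hat\Delta_l|^2-C(\sigma^3+h)\le p\le C\sigma^2 .$$

Also $a=i\sigma\xi+O(\sigma^2)$, where $i\sigma\xi$ is the symbol of $\bar w_nB$. The real trigonometric polynomial $\xi$ does not depend on $h$ or $k$. It is not constant, since $\nabla\xi(0)=\bar w_nf/|f|$.

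Let $Y$ have symbol $p/(p+\eta\sigma^2)$, and put $H(q)=\langle q,Yq\rangle\le|q|^2$. For large $C_1$ we have $1-\hat Y\le2\eta/(c|\hat\Delta_l|^2+\eta)$. The integral of this bound tends to $0$ with $\eta$. So we can fix $\eta$ such that (8) holds for all large $C_1$. Since

$$\eta\sigma^2H\le\int w\delta_q^2\le C\sigma^2H,$$

we obtain

$$\mathcal E_Y(q)\ge c_0\int w\delta_q^2-C(\sigma^3+h)H\ge c\sigma^2H.\tag{10}$$

*Step 2: the logarithm.* Put $b=1-\gamma$ and $u=\gamma Dq-bq$. On each simplex $u$ is affine with gradient $-b\nabla q$. It equals $\delta_q$ at distance more than $\sigma$ from the faces. Hence $\|u\|_\infty+b\|\nabla q\|_\infty\le C\|\delta_q\|$. Almost everywhere,

$$\delta_q(x)=\int_0^1\big[u(x+ts)+b\,(q(x+ts)-q(x))\big]\,dt .$$

Therefore $\|\delta_q\|_\infty\le C\|\delta_q\|\le C\sigma H^{1/2}$.

A sample at $x$ changes $H$ by $2\omega w(x)\delta_q(x)(Yq)(x)+O(\delta_q(x)^2)$. This is at most $C\sigma H$ in modulus, and its second moment is at most $CN^{-1}\sigma^2H(\|Yq\|_\infty^2+\sigma^2H)$. Using (10) and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we get

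$$\mathbb E\log\frac{H(q')}{H(q)}\ge\frac{\sigma^2}N\big(c_2-C_2\Gamma(q)\big),\qquad\Gamma(q)=\frac{\|Yq\|_\infty^2}{H(q)} .\tag{11}$$

The constants $c_2,C_2>0$ do not depend on $C_1$.

*Step 3: dispersion makes $\Gamma$ small on average.* Consider a block of $L=\lceil RN/(\omega\sigma)\rceil$ steps, where $R$ is a large constant. Put $z^\nu=Y^{1/2}q^\nu$, normalized so that $|z^0|=1$ at the start of the block.

Let $U$ be the unitary convolution with symbol $e^{i\omega\sigma\xi/N}$. Then $\bar T=U+O(\sigma^2/N)$. The martingale differences $z^{\nu+1}-\bar Tz^\nu$ have conditional second moment at most $C\sigma^2|z^\nu|^2/N$. If $R\sigma$ is small, it follows for $\nu\le L$ that $\mathbb E|z^\nu|^2\le2$ and $\mathbb E|z^\nu-U^\nu z^0|^2\le CR\sigma$. Normalizing $z^\nu$ at most doubles its distance from the unit vector $U^\nu z^0$. So with $v=Y^{1/2}z^0$, which has $|v|\le1$,

$$\mathbb E\,\Gamma(q^\nu)\le2\|U^\nu v\|^2_\infty+CR\sigma .$$

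Each $\|U^\nu v\|_\infty$ is the modulus of the scalar product of $v$ with some row of $U^\nu$. Let $\kappa_\nu$ be the largest modulus of an entry of $U^\nu$. The Gram matrix of these $L$ rows has entries bounded by $\kappa_{|\nu-\nu'|}$. Hence

$$\sum_{\nu<L}\|U^\nu v\|_\infty^2\le2\sum_{\nu<L}\kappa_\nu .$$

Put $t=\nu\omega\sigma/N\le R$. By Parseval's identity,

$$\kappa_\nu^4\le\sum_j|(U^\nu)_{0j}|^4=\operatorname{mean}e^{it\Xi},\qquad\Xi=\xi(\vartheta)+\xi(\vartheta')-\xi(\vartheta'')-\xi(\vartheta+\vartheta'-\vartheta''),$$

where the mean is over all triples of grid frequencies.

As $k\to0$, this mean converges to the corresponding integral $F(t)$, uniformly for $0\le t\le R$. Since $\Xi$ is a nonconstant trigonometric polynomial, its distribution is absolutely continuous. So $F(t)\to0$ as $t\to\infty$, by the Riemann–Lebesgue lemma. Choosing first $R$ and then $C_1$ large, we obtain

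$$\frac1L\sum_{\nu<L}\mathbb E\,\Gamma(q^\nu)\le\frac{c_2}{2C_2}$$

for every starting vector of the block.

By (11), the conditional expected increase of $\log H$ over each block is at least $c_2\sigma^2L/(2N)$. The increments are bounded, so the strong law for martingale differences completes the proof. □

### 4.3 Arbitrary damping factors

The instability of Section 4.2 comes from sampling noise, and damping removes it. For $n\ge2$ there is a second instability, which lies in the mean step itself: the weight produces a negative diffusion across the streamlines.

Let $s$ be constant on the regular grid. Let $E_\vartheta$ be the piecewise affine function with vertex values $e^{i\vartheta\cdot j}$. For $\gamma=1$, the symbol of $A$ is

$$a_0(s,\vartheta)=\int_\square w\,\overline{E_\vartheta}\,\big(E_\vartheta(\cdot+s)-E_\vartheta\big),\qquad\square=[0,1]^n .$$

We call $f\in\mathbb R^n$ *oblique* if the numbers $f_0:=0,f_1,\dots,f_n$ take at least three distinct values. This says that $f$ is not parallel to an edge of the grid.

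**Lemma 4.1** *Let $f$ be oblique. For all small $\sigma>0$ there is $\vartheta$ with $\operatorname{Re}a_0(\sigma f,\vartheta)\ge c\sigma^4$.*

**Proof.** Let $s=\sigma f$, and let $\vartheta$ be small with $\vartheta\cdot s=0$. We have

$$2\operatorname{Re}a_0=X-\int_\square w\,|E_\vartheta(\cdot+s)-E_\vartheta|^2,\qquad X=\int_\square w\,\big(|E_\vartheta(\cdot+s)|^2-|E_\vartheta|^2\big).$$

Near $\square$ we have $\nabla E_\vartheta=i\vartheta+O(|\vartheta|^2)$. So the subtracted integral is $O(\sigma^2|\vartheta|^4)$.

To expand $X$, write $|E_\vartheta|^2=\sum_d\mu_d\cos(\vartheta\cdot d)$ with $\mu_d=\sum_j\lambda_j\lambda_{j+d}$. The sum over $d$ is finite. The functions $w$ and $\mu_d$ are even, periodic and Lipschitz, so

$$\int_\square w\,(\mu_d(\cdot+s)-\mu_d)=-\tfrac12\int_\square(w(\cdot+s)-w)(\mu_d(\cdot+s)-\mu_d)=O(\sigma^2).$$

Let $J$ be a random vertex with law $\Lambda(x)$, and let $S(x)$ be the variance of $\vartheta\cdot J$. Then $S=\frac12\sum_d\mu_d(\vartheta\cdot d)^2$. Expanding the cosines gives

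$$X=\int_\square w\,\big(S-S(\cdot+s)\big)+O(\sigma^2|\vartheta|^4).$$

Put $x_0=s_0=J_0=0$ and $\vartheta_0=-\sum_{i\ge1}\vartheta_i$. For all real $t_0,\dots,t_n$,

$$\Big(\sum_{i=0}^n\vartheta_it_i\Big)^2=-\sum_{0\le i<l\le n}\vartheta_i\vartheta_l(t_i-t_l)^2.\tag{12}$$

The variable $J_i-J_l$ takes at most two adjacent integer values and has mean $x_i-x_l$. So its variance is $\psi(x_i-x_l)$, where $\psi$ is the 1-periodic extension of $t(1-t)$ from $[0,1]$. By (12), $S(x)=-\sum_{i<l}\vartheta_i\vartheta_l\,\psi(x_i-x_l)$.

The barycentric coordinates of $x$ are the lengths of the arcs into which $x_0,\dots,x_n$ cut the circle $\mathbb R/\mathbb Z$. Hence the conditional mean $W(t)$ of $w$, given $x_i-x_l\equiv t$, is an even Lipschitz function that does not depend on the pair $i\ne l$. Consequently

$$X=-\sum_{i<l}\vartheta_i\vartheta_l\,\Psi(s_i-s_l)+O(\sigma^2|\vartheta|^4),\qquad\Psi(t)=\int_0^1W(u)\big(\psi(u)-\psi(u+t)\big)du .$$

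When $x_1$ moves from $0$ to a small $t>0$, it splits an arc of some length $\lambda$, and $|\Lambda|^2$ decreases by $2t(\lambda-t)$. By dominated convergence, $W'(0+)$ exists and is positive.

The distribution $\psi''$ equals $-2$ plus a point mass $2$ at each integer. So $\Psi''=2\bar w_n-2W$. As $\Psi$ is even and $\Psi(0)=0$,

$$\Psi(t)=(\bar w_n-W(0))\,t^2-\tfrac13W'(0+)\,|t|^3+o(|t|^3).$$

The quadratic term drops out of $X$, by (12) and $\vartheta\cdot s=0$. We are left with

$$2\operatorname{Re}a_0=\tfrac13W'(0+)\,\sigma^3\sum_{i<l}\vartheta_i\vartheta_l|f_i-f_l|^3+o(\sigma^3)|\vartheta|^2+O(\sigma^2|\vartheta|^4).\tag{13}$$

The sum can be made positive, by a property of the kernel $|t|^3$ familiar from cubic splines. Choose indices with $f_i<f_j<f_l$, and put $d_1=f_j-f_i$ and $d_2=f_l-f_j$. Take

$$(\vartheta_i,\vartheta_j,\vartheta_l)=\tau\sqrt\sigma\,(d_2,\,-d_1-d_2,\,d_1),$$

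with all other components zero. Then $\sum_0^n\vartheta_m=0$ and $\vartheta\cdot s=0$, as required. The sum in (13) equals $2\tau^2\sigma\,d_1^2d_2^2(d_1+d_2)$. For small $\sigma$ we thus have $\operatorname{Re}a_0\ge(c\tau^2-C\tau^4)\sigma^4$. Now fix $\tau$ small. □

**Theorem 4** *Let $n\ge2$ and $G=\mathbb T^n$ with the regular grid. Let $f$ be constant and oblique, and let $\rho>0$. There are $C_1,c>0$, independent of the damping, such that the following holds for $C_1k^{4/3}\le h\le k/C_1$.*

(a) *For every $\omega\in(0,1]$, the mean step $\bar T$ has spectral radius at least $1+c\,\omega(h/k)^4/N$. In particular $K(h,k)=\infty$.*

(b) *Replace $\omega$ in (1) by numbers $\omega_\nu\in(0,1]$ with $\sum\omega_\nu=\infty$ and $\sum\omega_\nu^2<\infty$. Then for every cost and almost every $q^0$, the iterates are almost surely unbounded.*

**Proof.** Put $\sigma=h/k$. We have $|\nabla_\vartheta a_0|\le C\sigma$, and the grid frequencies have spacing $2\pi k$. Passing to the nearest grid frequency therefore changes $a_0$ by $O(h)$. So does restoring the discount. By Lemma 4.1, for large $C_1$ the matrix $A$ has an eigenvalue $a^*$ with

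$$\operatorname{Re}a^*\ge c\sigma^4-Ch\ge\tfrac c2\sigma^4 .$$

Since $\mathbb E\Phi_\nu=\bar T^\nu$, this proves (a).

For (b), choose $a^*$ with maximal real part, and let $v$ be a complex unit eigenvector. Start the iteration with $r=0$ at time $\nu_0$ from $v$. Put $\Pi_\nu=\prod_{\nu_0\le j<\nu}(1+\omega_ja^*/N)$, so that $|\Pi_\nu|\to\infty$. Since $A$ is normal, $\langle q^\nu,v\rangle/\Pi_\nu$ is a martingale with mean $1$. By (2),

$$\mathbb E|q^{\nu+1}|^2\le\big(1+2\omega_\nu\operatorname{Re}a^*/N+C\omega_\nu^2\big)\,\mathbb E|q^\nu|^2 .$$

So the second moment of the martingale is at most $\prod_{j\ge\nu_0}(1+C\omega_j^2)$. Its limit is therefore nonzero with a probability that tends to $1$ as $\nu_0\to\infty$.

Each of the first $\nu_0$ steps has a matrix $I+O(\sigma+h)$, which is invertible. Hence $\|\Phi_\nu\|\to\infty$ almost surely, and Lemma 2.1 applies. □

The proof of (a) uses only that $w$ is a smooth positive function of $|\Lambda|^2$ with negative derivative. So the mean also diverges for unprojected implicit TD(0) [3] with a constant learning rate $\omega$, whose effective step is $\omega/(1+\omega|\Lambda|^2)$. The constants then depend on $\omega$.

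## 5 The linear oscillator

The test problem of [7, Section 5] is

$$f(y)=\begin{pmatrix}u&1\\-1&u\end{pmatrix}(y-y^*),\qquad y^*=(0.375,\,0.375),\qquad G=[0,1]^2,$$

with trajectories projected at the boundary. Our lower bounds need only a neighborhood of the stationary point $y^*$, so this projection plays no role.

**Corollary 5.1** *Fix the control $u$, the rate $\rho>0$ and a constant $C_3$. Use the regular grid with $k\le C_3h$, and let $h$ be small. Then $K\ge c/h$ for every $\omega\in(0,1]$. If $\omega>\omega_*$, then $K\ge c\,e^{c/h}$.*

**Proof.** The second bound follows from the proof of Theorem 2, with the ball chosen near $y^*$.

For the first, Lemma 4.1 gives an arbitrarily short fixed vector $s^*$ and a frequency $\vartheta$ such that $a_0=a_0(s^*,\vartheta)$ has positive real part. The matrix of $f$ is invertible and $k/h\le C_3$. So $s(x_0)=s^*$ for some $x_0$ with $kx_0$ close to $y^*$. Put

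$$v_j=(1-\sqrt h\,|j-x_0|)_+\,e^{i\vartheta\cdot j}.$$

Near the support of $v$ we have $\varphi x=x+s^*+O(\sqrt h)$. Hence $|Av-a_0v|\le C\sqrt h\,|v|$.

On the other hand, $\|\bar T^\nu\|\le\sqrt K$ for all $\nu$. The Neumann series for the resolvent of $\bar T$ at $1+\omega a_0/|G|$ gives

$$|v|\le\sqrt K\,|Av-a_0v|/\operatorname{Re}a_0 .$$

Together these inequalities give $K\ge c/h$. □

Thus the coupling $h\sim k$ is asymptotically unstable for this system, whatever the fixed damping factor. The warning about singular points in [7] is also justified. Near a zero of $f$ the displacement per step is smaller than a cell, however large $h/k$ may be, and this is the situation in which we found both instabilities.

There is no conflict with good results at moderate step sizes. For a flow as in Section 2, inequality (3) gives $K=1$ on every grid whenever $(n+1)e^{(nL_f-2\rho)h}\le1$. For $n=2$ and $L_f=1$, this holds with the values $\rho=5$ and $h=0.2$ used in [7].

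## 6 Conclusions

Evenly distributed samples do not make the Kaczmarz algorithm stable. Its weight is larger inside the simplices, where the sampling noise arises, than on the faces, where the dissipation takes place. This forces the parabolic restriction $h=O(k^2)$. Damping below $\bar w_{n-1}/\bar w_n$ relaxes the restriction to $h=O(k^{4/3})$. In two or more dimensions, a negative diffusion across the streamlines rules out a better exponent.

Both effects disappear if the denominator $\Lambda^T\Lambda$ is dropped. They also disappear if each sample is accepted with probability $|\Lambda|^2$, which is the sampling law of [8] and cancels the weight in (3).

We have not determined the sharp restriction for $\omega=\omega_*$, or for $n=1$ and $\omega<\omega_*$. Sufficient conditions for several controls, and for samples taken along one trajectory, also remain open.
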